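# Horizon-Optimal Regret Bounds for Low-Rank MDPs at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exploration in finite-horizon reinforcement learning (RL) with low-rank transition dynamics. With $d$ features, horizon $H$ and $K$ episodes, the minimax regret is known to be of order $d\sqrt{H^3K}$, but only once $K$ exceeds a large polynomial in $d$ and $H$. The bounds that hold for all $K$ lose a factor $\sqrt H$, and none is informative before $K\approx H^2$. We introduce a polynomial-time algorithm that regresses the *decrements* of its value function over dyadic windows of episodes. Its regret is $\widetilde O(d\sqrt{H^3K}+d^4H^2)$ when the initial states are i.i.d., and $\widetilde O(d^2\sqrt{H^3K})$ when they are arbitrary. As far as we know, these are the first bounds for this model whose dependence on the horizon is optimal for every number of episodes, even among computationally inefficient algorithms.

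## 1 Introduction

How many episodes does an agent need to learn to plan over $H$ steps? For tabular Markov decision processes (MDPs) the answer came in two stages. Variance-aware bonuses first gave the minimax rate for a large number of episodes (Azar et al., 2017; Zanette and Brunskill, 2019). Several years later, Zhang et al. (2024a) proved that the same rate holds from the first episode on. In particular, the number of episodes needed to come within a small constant fraction of the reward range grows only linearly with $H$.

With function approximation, only the first stage has been completed. The basic model is the low-rank, or linear, MDP. Jin et al. (2020) proved $\widetilde O(d^{3/2}H^2\sqrt K)$ regret for an optimistic algorithm, and Zanette et al. (2020a) proved $\widetilde O(d^2H^{5/2}\sqrt K+d^4H^5)$ for a randomized one. Zanette et al. (2020b) obtained $\widetilde O(dH^2\sqrt K)$ with an inefficient method. The lower bound is $\Omega(d\sqrt{H^3K})$ (Zhou et al., 2021). It was matched by He et al. (2023) and Agarwal et al. (2023) up to large additive terms, which Zhao et al. (2026) recently reduced to $d^5H^4$. Each of these bounds exceeds the trivial bound $HK$ until $K$ is at least of order $H^2$. So even for constant $d$, it was open whether learning requires $H$ or $H^2$ episodes.

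The difficulty comes from the reuse of data. Least-squares value iteration evaluates every old transition on the newest value function. Its regression weights must therefore dominate the variance of value functions that have not been computed yet. Each of these functions has small total variance along a trajectory. However, different functions may concentrate their variance at different timesteps, and the available way of covering all of them at once loses a factor $H$.

In this paper we remove that factor by never evaluating an old transition on a new function. We write the current value function as its initial value minus $O(\log K)$ nonnegative decrements. Each decrement is estimated only from transitions collected after it has been fixed. This restarts the regressions very often, and our main contribution is to show that the restarts are cheap, for two reasons:

- Along a trajectory, the variance of a decrement is paid for by the regret itself.
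- At a single timestep, the low rank limits how many decrements can matter.

The resulting bound has the minimax leading term and an additive term $d^4H^2$, whose power of $H$ cannot be improved. The proof uses no covering argument.

## 2 Preliminaries

We consider an MDP with a measurable state space $\mathcal S$, a finite set of $A$ actions, and horizon $H$. We write $x=(s,a)$. At timestep $t\in[H]$ the reward is $r_t(x)\in[0,1]$ and the next state has law $\mathbb P_t(\cdot\mid x)$. For a function $f$ on $\mathcal S$, let $\mathbb P_tf(x)$ and $\mathbb V_tf(x)$ be its mean and variance under this law. The value functions of a policy $\pi$ and of an optimal policy are $V_t^\pi$ and $V_t^\star$. All value functions vanish at $t=H+1$.

**The learning problem.** Episodes are numbered $k=0,\dots,K-1$. In episode $k$ the agent plays a policy $\pi_k$ from an initial state $s_{1k}\sim\mu_k$ and visits the pairs $x_{tk}=(s_{tk},a_{tk})$. The law $\mu_k$ is unknown and may depend on the whole past, which includes adversarial initial states. The initial states are *i.i.d.* if $\mu_k=\mu$ for all $k$. Performance is measured by
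$$\mathrm{Regret}(K)=\sum_k(V_1^\star-V_1^{\pi_k})(s_{1k}).$$
We use $\mathbb E_k$ for integration over an independent trajectory generated by $(\mu_k,\pi_k)$, with the integrand held fixed. The total variance of the optimal value function is
$$\mathsf V_K=\sum_{k}\sum_t\mathbb E_k\big[\mathbb V_tV^\star_{t+1}(x_t)\big].$$
It is always at most $2H^2K$ (Corollary D.3).

**Low-rank MDPs.** The agent knows feature maps $\phi_t(x)\in\mathbb R^d$ with $\|\phi_t(x)\|\le1$, and a number $B\ge1$ for which the following holds.

**Assumption 1 (Low-rank MDP).** For every $t$ we have $r_t=\phi_t^\top\theta_t^r$ with $\|\theta_t^r\|\le B$. For every bounded measurable $f$ we have $\mathbb P_tf=\phi_t^\top\theta_t(f)$ with $\|\theta_t(f)\|\le B\|f\|_\infty$.

This holds when $\mathbb P_t(s'\mid x)=\phi_t(x)^\top\psi_t(s')$ with $\int\|\psi_t\|\le B$ and the rewards are linear, as in Zanette et al. (2020a) without misspecification. It also covers the model of Jin et al. (2020), with $B=\sqrt d$. Given a confidence level $\delta\in(0,1)$, we set $L=3\log(4BHK/\delta)$. The notation $\widetilde O$ hides powers of $L$.

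## 3 Algorithm

Our algorithm, dyadic-decrement least-squares value iteration (DD-LSVI), is given in Alg. 1. It starts from $V_t^0\equiv H-t+1$ and maintains optimistic value functions $V_t^0\ge V_t^1\ge\cdots\ge0$. Monotone estimates of this kind were used by Azar et al. (2017) and He et al. (2023).

**Dyadic decrements.** A *dyadic interval* is a set of episodes $J=[a,a+2n)$, where $n\ge1$ is a power of two and $a\le K-1$ is a nonnegative multiple of $2n$. Its *second half* and its *decrement* are
$$J^+=[a+n,a+2n)\cap[0,K),\qquad D_{J,t}=V_t^a-V_t^{a+n}\ge0.$$
We set $V^k=V^{K-1}$ for $k\ge K$. Reading the binary expansion of $k$ from its leading digit gives
$$V_t^k=V_t^0-\sum_{J:\,k\in J^+}D_{J,t}.\tag{1}$$
The sum has at most $1+\log_2K$ terms. The function $D_{J,t}$ is fixed when $J^+$ begins, so estimating its expectation during $J^+$ is a regression with a fixed target.

Identity (1) is the binary counter used for continual observation in differential privacy (Dwork et al., 2010; Chan et al., 2011). In RL it can be viewed as a multilevel form of variance reduction (Sidford et al., 2018; Zhang et al., 2020; Jin et al., 2024).

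**Slicing by amplitude.** A decrement may be tiny on most states and large on a few, so we estimate each amplitude separately. Let $\mathcal C=\{H/2,H/4,\dots,c_{\min}\}$, stopping at the first value $c_{\min}\le1/(HK)$. Define
$$g_c(u)=\min\{u,2c\}-\min\{u,c\}\in[0,c].$$
For $u\in[0,H]$ the slices add up to $u$ except for a negligible remainder:
$$u-c_{\min}\le\sum_{c\in\mathcal C}g_c(u)\le u.\tag{2}$$

**Lower estimates.** Decrements are subtracted in (1), so optimism requires that we underestimate them.

**Definition 1 (Estimator with range $c$).** The estimator stores $(\Lambda,z,W)$, initially $(B^{-2}I,0,0)$. It predicts
$$\ell(\phi)=\mathrm{clip}_{[0,c]}\big(\phi^\top\Lambda^{-1}z-\beta\|\phi\|_{\Lambda^{-1}}\big),\qquad\beta=5\sqrt{LW}+9Lc.$$
On receiving $(\phi,y)$, it computes $w=\|\phi\|_{\Lambda^{-1}}$ and then updates
$$W\leftarrow W+(y-\ell(\phi))^2,\qquad\Lambda\leftarrow\Lambda+\phi\phi^\top/w,\qquad z\leftarrow z+\phi y/w.$$

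Features are nonzero because $\mathbb P_t1=1$, so $w>0$. The weights are an online version of $\ell_1$ Lewis weights (Cohen and Peng, 2015), and they resemble the uncertainty weights of Zhou and Gu (2022). They make the estimator adapt to an unknown variance, which Zhao et al. (2023) achieved with a layered scheme.

**Algorithm 1: DD-LSVI**

1. For each $t$, set $Q_t^{-1}\equiv H-t+1$ and create a reward estimator $\ell^r_t$ with range $1$.
2. For $k=0,\dots,K-1$:
   - If $k\ge1$, let $J$ be the dyadic interval whose second half starts at $k$. For all $t\in[H]$ and $c\in\mathcal C$, create an estimator $\ell_{J,t,c}$ with range $c$.
   - For each $t$, with all estimators evaluated at $\phi_t(x)$, define
   $$Q_t^k(x)=\min\Big\{Q_t^{k-1}(x),\ \Big[H-t+1-\ell_t^r-\sum_{J:\,k\in J^+}\sum_{c\in\mathcal C}\ell_{J,t,c}\Big]_+\Big\}$$
   and $V_t^k(s)=\max_aQ_t^k(s,a)$.
   - Play the policy $\pi_k$ that is greedy for $Q^k$.
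   - For each $t$, give $(\phi_t(x_{tk}),\,1-r_t(x_{tk}))$ to $\ell_t^r$.
   - For each $t$, each $c$ and each $J$ with $k\in J^+$, give $\big(\phi_t(x_{tk}),\,g_c(D_{J,t+1}(s_{t+1,k}))\big)$ to $\ell_{J,t,c}$.

## 4 Main Result

**Theorem 1.** Under Assumption 1, for every $K\ge1$ and $\delta\in(0,1)$, DD-LSVI satisfies the following with probability at least $1-\delta$.

(a) If the initial states are i.i.d., then
$$\mathrm{Regret}(K)=\widetilde O\big(d\sqrt{H\,\mathsf V_K}+d^4H^2\big)=\widetilde O\big(d\sqrt{H^3K}+d^4H^2\big).$$

(b) For arbitrary initial states,
$$\mathrm{Regret}(K)=\widetilde O\big(d^2\sqrt{H^3K}\big).$$

**Corollary 2.** Suppose the initial states are i.i.d. and let $\varepsilon\in(0,H]$. After
$$K=\widetilde O\Big(\frac{d^2H^3}{\varepsilon^2}+\frac{d^4H^2}{\varepsilon}\Big)$$
episodes, the uniform mixture of the policies $\pi_k$ is $\varepsilon$-optimal for $\mu$ with probability at least $1-\delta$.

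Zhou et al. (2021) show that every algorithm has expected regret $\Omega(d\sqrt{H^3K})$ on some low-rank MDP with a fixed initial state, provided $K\gtrsim d^2H$ and $d,H$ exceed small constants. A learner for fewer episodes can be restarted repeatedly, so this gives $\Omega(\min\{HK,d\sqrt{H^3K}\})$ for all $K$.

Theorem 1 therefore determines the joint dependence on $H$ and $K$ over their entire range, up to logarithms. Part (a) is also optimal in $d$ once $K\ge d^6H$, and Corollary 2 is optimal in all parameters for $\varepsilon\le H/d^2$.

The algorithm runs in time $\widetilde O(d^2AHK^2)$ and space $\widetilde O(d^2HK)$ (App. F). If the rewards are known, they need not be linear: one simply uses $1-r_t$ in place of $\ell_t^r$.

**Comparison with He et al. (2023) and Zhao et al. (2026).** These works have the same leading term as part (a), with additive terms $d^7H^8$ and $d^5H^4$. The better of the two is minimax optimal for $K\ge d^8H^5$, against $K\ge d^6H$ here. In terms of accuracy, its optimal range is $\varepsilon\le1/(d^3H)$, which shrinks with the horizon, whereas ours grows in proportion to it. Zhao et al. (2026) also have a variance-dependent leading term. Both works keep the sharp leading term for arbitrary initial states, where part (b) loses a factor $d$.

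**Comparison with Zanette et al. (2020a,b).** Part (b) holds in the well-specified setting of Zanette et al. (2020a), and the running time is the same up to logarithms. It improves their leading term by a factor $H$ and removes their additive term. Their algorithm explores by randomization, while ours is optimistic. The inefficient method of Zanette et al. (2020b) needs only low inherent Bellman error. Its bound is still better than part (a) when $K\le d^6$ and $H\le d^2$.

**Comparison with Zhang et al. (2024a,b).** The tabular analysis of Zhang et al. (2024a) takes a union bound over profiles of visit counts, and we know of no counterpart for continuous features. Zhang et al. (2024b) treat time-homogeneous low-rank MDPs. Embedding our model in theirs multiplies the dimension by $H$, which loses several powers of $H$. They use the low rank to bound the variation of $V_t^\star$ across timesteps. We borrow this idea and apply it across episodes, in a form that also controls ratios.

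## 5 Proof Outline

The proof has four steps:

1. Reduce the regret to the errors of the estimators.
2. Bound the variance of a decrement along a trajectory.
3. Count the decrements that matter at one timestep.
4. Solve a self-bounding inequality.

Logarithmic factors are dropped in this section. Complete proofs are in the appendix.

### 5.1 One-Step Analysis

With high probability every estimator underestimates its target. Then $Q_t^k\ge r_t+\mathbb P_tV_{t+1}^k$, and the regret is controlled by
$$\overline R=\sum_k\mathbb E_k\big[(V_1^k-V_1^{\pi_k})(s_1)\big].$$
By (1), $\overline R$ is at most the sum of the cumulative errors of all estimators. An estimator with range $c$, whose labels have total variance $S$, has cumulative error $d\sqrt S+d^2c$. There are about $HK$ estimators, so we must show that most of them contribute very little.

### 5.2 The Variance of a Decrement

Adding the accumulated reward to any $V^a$ gives a supermartingale under every policy. Its total drift under $\pi_k$ is $V_1^a-V_1^{\pi_k}$. A decrement is a difference of two such processes. Applying a Huber function to it yields
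$$\sum_t\mathbb E_k\big[\mathbb V_t\,g_c(D_{J,t+1})\big]\le4c\;\mathbb E_k\big[V_1^a-V_1^{\pi_k}\big].\tag{3}$$
The right side has no factor $H$ and is proportional to the amplitude $c$. If $a>0$, then $a\ge k/2$. With i.i.d. initial states, these drifts therefore sum over $k$ to $O(\overline R)$. The few intervals with $a=0$ produce the leading term $d\sqrt{H\mathsf V_K}$.

### 5.3 Counting the Decrements

Fix a timestep, an amplitude $c$ and an interval length. The functions $\mathbb P_tV_{t+1}^k$ decrease with $k$ inside a $d$-dimensional space, so their path has length at most $dH$ in sup norm. Hence only $O(dH/c)$ intervals are *heavy*, meaning that this expectation drops by more than $c/2$ at some $x$. The factor $1/c$ cancels the factor $c$ in (3).

In the remaining *light* intervals, the slice $g_c$ records only rare, large drops. These intervals group into $O(dH/c)$ blocks. Inside a block, we measure each interval by the largest share it takes, at any $x$, of the rare drops of the whole block. By the low rank, these shares sum to at most $d$. The effective number of light intervals is thus $O(d^2H/c)$.

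### 5.4 High Probability Regret Bound

Cauchy–Schwarz over timesteps and intervals now gives
$$\overline R\lesssim d\sqrt{H\mathsf V_K}+d\sqrt{H\cdot\frac{d^2H}{c}\cdot c\,\overline R}+d^3H^2.$$
Solving for $\overline R$ proves part (a). For part (b), we bound each drift by $H$ instead.

## 6 Concluding Remarks

We have shown that linear function approximation costs nothing in the horizon, at any sample size, and that a polynomial-time algorithm achieves this. The result stops short of a complete minimax characterization. Optimality in $d$ for all $K$ would require an additive term $d^2H^2$, and we do not know whether that is attainable. Our two extra factors of $d$ come from the two counting steps in Sec. 5.3. It is also open whether part (a) holds for adversarial initial states, and whether randomized exploration can achieve it.

# Appendix

## A Notation

The symbol $\lesssim$ hides absolute constants only. Note that $|\mathcal C|\lesssim L$ and $1+\log_2K\lesssim L$. Inside $\mathbb E_k$, functions attached to timestep $t$ are evaluated at $x_t$.

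For $k\ge1$, let $\underline k$ be the largest power of two not exceeding $k$. Define
$$\Omega_k(a)=\mathbb E_k\big[(V_1^a-V_1^{\pi_k})(s_1)\big],\qquad\overline R=\sum_{k\ge0}\Omega_k(k),\qquad\widetilde R=\sum_{k\ge1}\Omega_k(\underline k).$$
The quantity $\Omega_k(a)$ is nonincreasing in $a$ and at most $H$.

A dyadic interval $J=[a,a+2n)$ is *initial* if $a=0$, and *inner* otherwise. An inner interval lies inside some $[2^i,2^{i+1})$. Hence
$$\Omega_k(a)\le\Omega_k(\underline k)\qquad\text{for every inner }J\text{ and every episode }k\in J.\tag{4}$$
The *total drop* over $J$ is $\Delta_{J,t}=V_t^a-V_t^{a+2n}$. It satisfies $\Delta_{J,t}\ge D_{J,t}$.

## B Concentration

Fix one estimator, with range $c$. It operates at a timestep $t$ during a set $I$ of consecutive episodes. In episode $k\in I$ it receives $\phi_k=\phi_t(x_{tk})$ and a label $y_k\in[0,c]$.

Given the history up to $x_{tk}$, the label has mean $p(x_{tk})$ and variance $\sigma^2(x_{tk})$. The functions $p$ and $\sigma^2$ are determined when $I$ starts. By Assumption 1, $p=\phi_t^\top\theta\in[0,c]$ with $\|\theta\|\le2Bc$. For the reward estimator, $\theta=\theta_t(1)-\theta_t^r$.

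We write $\Lambda_k,z_k,W_k,\beta_k,\ell_k$ for the state of the estimator at the start of episode $k$, and $w_k=\|\phi_k\|_{\Lambda_k^{-1}}$. Sums in this section range over $I$.

**Lemma B.1 (Sum of weights).** $\sum_k\min\{1,w_k\}\le3dL$.

*Proof.* We have $w_k\ge\|\phi_k\|/\|\Lambda_k\|^{1/2}$, so $\|\phi_k\phi_k^\top/w_k\|\le\|\Lambda_k\|^{1/2}$. It follows that $\|\Lambda_{k+1}\|^{1/2}\le\|\Lambda_k\|^{1/2}+1$, and so $\|\Lambda_k\|\le(B^{-1}+K)^2$ throughout.

Each update multiplies the determinant by $1+w_k$. Therefore
$$\sum_k\log(1+w_k)\le2d\log(1+BK)\le2dL.$$
Finally, $\min\{1,w\}\le\frac32\log(1+w)$ for $w\ge0$. ∎

**Lemma B.2 (Noise).** Let $\eta_i=y_i-p(x_{ti})$, and define
$$u_k=\Lambda_k^{-1/2}\sum_{i<k}\phi_i\eta_i/w_i,\qquad\widehat S_k=\sum_{i<k}\sigma^2(x_{ti}).$$
With probability at least $1-2(2+\log_2K)e^{-L}$, for all $k$,
$$\|u_k\|\le3\sqrt{L\widehat S_k}+2Lc.$$

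*Proof.* We adapt the hyperbolic cosine argument of Pinelis (1994). The vector $e_k=\Lambda_k^{-1/2}\phi_k/w_k$ has norm one and is known before $\eta_k$ is drawn. We have
$$u_{k+1}=\Lambda_{k+1}^{-1/2}\Lambda_k^{1/2}(u_k+\eta_ke_k).$$
Since $\Lambda_k\preceq\Lambda_{k+1}$, this gives $\|u_{k+1}\|\le\|u_k+\eta_ke_k\|$.

Fix $0<\lambda\le1/(2c)$. The Hessian of $v\mapsto\cosh(\lambda\|v\|)$ has eigenvalues $\lambda^2\cosh(\lambda\|v\|)$ and $\lambda\sinh(\lambda\|v\|)/\|v\|$, and the first is the larger. So $h(\eta)=\cosh(\lambda\|u_k+\eta e_k\|)$ satisfies
$$h''(\eta)\le\lambda^2h(\eta)\le\lambda^2e^{1/2}h(0)\qquad\text{for }|\eta|\le c.$$
By Taylor's theorem, the conditional mean of $h(\eta_k)$ is at most $h(0)\big(1+\lambda^2\sigma^2(x_{tk})\big)$.

Thus $\cosh(\lambda\|u_k\|)\exp(-\lambda^2\widehat S_k)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-2e^{-L}$,
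$$\|u_k\|\le\lambda\widehat S_k+L/\lambda\qquad\text{for all }k.$$

Take a union bound over $\lambda=2^{-m}/c$ for $m=1,\dots,\lceil\log_2K\rceil+1$. For each $k$, use the largest such $\lambda$ not exceeding $(L/\widehat S_k)^{1/2}$. One exists because $\widehat S_k\le Kc^2$. For this choice, $\lambda\widehat S_k\le(L\widehat S_k)^{1/2}$ and $L/\lambda\le\max\{2(L\widehat S_k)^{1/2},\,2Lc\}$. ∎

Define the cumulative error, the total variance and the total mean of the estimator by
$$G=\sum_k\mathbb E_k[p-\ell_k],\qquad S=\sum_k\mathbb E_k[\sigma^2],\qquad M=\sum_k\mathbb E_k[p].$$

**Lemma B.3 (Cumulative error).** With probability at least $1-16Ke^{-L}$, we have $0\le\ell_k(\phi_t(x))\le p(x)$ for all $k\in I$ and all $x$, and
$$G\lesssim dL^{3/2}\sqrt S+d^2L^3c,\tag{5}$$
$$G\lesssim dL^{3/2}\sqrt{cM}.\tag{6}$$

*Proof.* Let $\gamma_k=|p(x_{tk})-\ell_k(\phi_k)|$. We work on the event of Lemma B.2 together with three applications of Lemma G.1:

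- to $(y_k-\ell_k(\phi_k))^2$, conditioning on the history up to $x_{tk}$, where the conditional mean is $\sigma^2(x_{tk})+\gamma_k^2$;
- to $\gamma_k$, conditioning on the history before episode $k$;
- to $\sigma^2(x_{tk})$, conditioning on the history before episode $k$.

The total failure probability is at most $(10+2\log_2K)e^{-L}\le16Ke^{-L}$.

*Validity.* The first application gives $\widehat S_k\le2W_k+2Lc^2$. We have
$$\Lambda_k^{-1}z_k-\theta=\Lambda_k^{-1/2}u_k-B^{-2}\Lambda_k^{-1}\theta,$$
and therefore
$$\|\Lambda_k^{-1}z_k-\theta\|_{\Lambda_k}\le\|u_k\|+2c\le3\sqrt{2LW_k}+(3\sqrt2+4)Lc\le\beta_k.$$
Since $p\in[0,c]$, it follows that $\ell_k\le p$ everywhere, and that $\gamma_k\le\min\{c,2\beta_kw_k\}$.

*Proof of (5).* Let $\widehat G=\sum_k\gamma_k$. Let $\widehat S$, $W$ and $\beta$ denote the values after the last update. Since $\beta_k\le\beta$ and $c\le\beta$, Lemma B.1 gives $\widehat G\le6dL\beta$.

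The first application of Lemma G.1, with $\gamma_k^2\le c\gamma_k$, gives $W\le2\widehat S+2c\widehat G+Lc^2$. Hence
$$\widehat G\lesssim dL^{3/2}\Big(\sqrt{\widehat S}+\sqrt{c\widehat G}\Big)+dL^2c,$$
which implies $\widehat G\lesssim dL^{3/2}\widehat S^{1/2}+d^2L^3c$. The other two applications give $G\le2\widehat G+2Lc$ and $\widehat S\le2S+Lc^2$. This proves (5).

*Proof of (6).* The labels lie in $[0,c]$, so $S\le cM$. If $M\ge d^2L^3c$, then (6) follows from (5). Otherwise, $\ell_k\ge0$ gives $G\le M\le dL^{3/2}\sqrt{cM}$. ∎

**Definition B.4 (Good event).** The good event is that the conclusions of Lemma B.3 hold for every estimator, and that
$$\mathrm{Regret}(K)\le2\sum_k\mathbb E_k\big[(V_1^\star-V_1^{\pi_k})(s_1)\big]+HL.\tag{7}$$

There are at most $HK|\mathcal C|\le H^3K^2$ estimators, and (7) is one more application of Lemma G.1. So the good event fails with probability at most $18H^3K^3e^{-L}\le\delta$. The rest of the analysis is deterministic on this event.

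## C Optimism

Call a sequence of bounded functions $X=(X_1,\dots,X_{H+1})$ a *supersolution* if $X_{H+1}=0$ and
$$X_t(s)\ge r_t(s,a)+\mathbb P_tX_{t+1}(s,a)\qquad\text{for all }t,s,a.$$
The optimal value function is a supersolution. By backward induction, every supersolution dominates it.

Let $G_t^r$ and $G_{J,t,c}$ be the cumulative errors of $\ell_t^r$ and $\ell_{J,t,c}$. Define $S_{J,t,c}$ and $M_{J,t,c}$ in the same way. All three are zero when $J^+$ is empty.

**Lemma C.1 (Optimism and decomposition).** On the good event, every $V^k$ is a supersolution, $\mathrm{Regret}(K)\le2\overline R+HL$, and
$$\overline R\lesssim d^2HL^3+\sum_{J,t,c}G_{J,t,c}.$$

*Proof.* By (1),
$$r_t+\mathbb P_tV_{t+1}^k=H-t+1-(1-r_t)-\sum_{J:\,k\in J^+}\mathbb P_tD_{J,t+1}.\tag{8}$$
Let $U_t^k$ be the expression inside $[\,\cdot\,]_+$ in Alg. 1. Every estimator underestimates its target, so (2) and (8) give $U_t^k\ge r_t+\mathbb P_tV_{t+1}^k\ge0$.

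Consequently $Q_t^k=\min_{j\le k}U_t^j$. Since $V^j\ge V^k$ for $j\le k$, we obtain $Q_t^k\ge r_t+\mathbb P_tV_{t+1}^k$. So $V^k$ is a supersolution and $V^k\ge V^\star$. The bound on the regret follows from (7).

The policy $\pi_k$ is greedy for $Q^k$, so telescoping gives
$$\Omega_k(k)=\sum_t\mathbb E_k\big[Q_t^k-r_t-\mathbb P_tV_{t+1}^k\big].$$
Bound $Q_t^k$ by $U_t^k$, apply (8) and the lower bound in (2), and sum over $k$:
$$\overline R\le\sum_tG_t^r+\sum_{J,t,c}G_{J,t,c}+HK(1+\log_2K)\,c_{\min}.$$
The last term is $\lesssim L$. The rewards are deterministic, so (5) gives $G_t^r\lesssim d^2L^3$. ∎

## D The Variance of a Decrement

For $c>0$, define the Huber function on $[0,\infty)$ by
$$F_c(u)=\begin{cases}u^2/(4c),&u\le2c,\\u-c,&u>2c.\end{cases}$$
It is convex, with derivative $F_c'(u)=\min\{u,2c\}/(2c)\in[0,1]$. For a bounded function $f\ge0$, its Jensen gap is
$$\Gamma_{t,c}f=\mathbb P_tF_c(f)-F_c(\mathbb P_tf)\ge0.$$

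**Lemma D.1 (Gaps are paid for by drift).** Let $X\ge Y$ be supersolutions. For every policy $\pi$, every initial law and every $c>0$,
$$\mathbb E_\pi\sum_t\Gamma_{t,c}(X_{t+1}-Y_{t+1})(x_t)\le\mathbb E\big[(X_1-V_1^\pi)(s_1)\big].$$

*Proof.* Let $D=X-Y$ and $\xi_t=X_t(s_t)-r_t(x_t)-\mathbb P_tX_{t+1}(x_t)\ge0$. The corresponding quantity for $Y$ is also nonnegative, so
$$D_t(s_t)-\mathbb P_tD_{t+1}(x_t)\le\xi_t.$$
The function $F_c$ is nondecreasing and $1$-Lipschitz. Hence
$$\Gamma_{t,c}D_{t+1}(x_t)\le\mathbb P_tF_c(D_{t+1})(x_t)-F_c(D_t(s_t))+\xi_t.$$
Take expectations and sum over $t$. The terms in $F_c$ telescope to $-\mathbb EF_c(D_1(s_1))\le0$. The remaining terms sum to $\mathbb E(X_1-V_1^\pi)(s_1)$. ∎

This lemma holds for all pairs of supersolutions simultaneously. We may therefore apply it under $\mathbb E_k$ even to value functions that are computed after episode $k$.

**Lemma D.2 (What the gap controls).** Let $f\ge0$ be bounded. At every $x$:

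(i) $\mathbb V_t\,g_c(f)\le\mathbb V_t\min\{f,2c\}\le4c\,\Gamma_{t,c}f$.

(ii) If $\mathbb P_tf(x)\le c/2$, then $\mathbb P_t\big[f\,\mathbf 1\{f>c\}\big](x)\le16\,\Gamma_{t,c}f(x)$.

*Proof.* Let $m=\mathbb P_tf(x)$ and define
$$b(u)=F_c(u)-F_c(m)-F_c'(m)(u-m)=\int_m^u\big(F_c'(v)-F_c'(m)\big)\,dv\ge0.$$
Then $\Gamma_{t,c}f(x)=\mathbb P_tb(f)(x)$.

(i) Restricting the integral to $v\le2c$ gives
$$b(u)\ge\frac{(\min\{u,2c\}-\min\{m,2c\})^2}{4c}.$$
This proves the second inequality. The first holds because $g_c(u)$ is a $1$-Lipschitz function of $\min\{u,2c\}$.

(ii) For $c<u\le2c$, we have $b(u)=(u-m)^2/(4c)\ge u^2/(16c)\ge u/16$. For $u>2c$,
$$b(u)=u-c-\frac{mu}{2c}+\frac{m^2}{4c}\ge u-\frac u2-\frac u4=\frac u4.$$
So $b(u)\ge\frac{u}{16}\mathbf 1\{u>c\}$ for all $u\ge0$. ∎

**Corollary D.3.** If $0\le f\le H$, then $\mathbb V_tf\le2H\,\Gamma_{t,H/2}f$. Moreover, $\mathsf V_K\le2H^2K$.

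*Proof.* The first claim is Lemma D.2(i) with $c=H/2$. For the second, apply it to $f=V_{t+1}^0-V_{t+1}^\star$, which has the same variance as $V_{t+1}^\star$. Then use Lemma D.1 with $X=V^0$ and $Y=V^\star$. ∎

## E Regret Bound

We work on the good event throughout. For given $t$ and $c$, call an inner interval $J$ *heavy* if
$$\sup_x\mathbb P_t\Delta_{J,t+1}(x)>c/2,$$
and *light* otherwise.

Intervals of the same length are disjoint, so their total drops sum to at most $H$ pointwise. Lemma G.2 with $q\equiv H$ gives $\sum_J\sup_x\mathbb P_t\Delta_{J,t+1}(x)\le dH$, where the sum is over intervals of that length. Consequently,
$$\text{for each }t,\text{ each }c\text{ and each length, at most }2dH/c\text{ intervals are heavy.}\tag{9}$$

### E.1 Initial Intervals

**Lemma E.1.** The sum of $G_{J,t,c}$ over all $t$, all $c$ and all initial $J$ is
$$\lesssim L^3d\sqrt{H\mathsf V_K}+L^3dH\sqrt{\widetilde R}+L^4d^2H^2.$$

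*Proof.* If $J$ is initial and $k\in J^+$, then $D_J=V^0-V^{\underline k}$. The function $V_{t+1}^0$ is constant and $g_c$ is $1$-Lipschitz. With Corollary D.3, this gives
$$\mathbb V_t\,g_c(D_{J,t+1})\le\mathbb V_tV_{t+1}^{\underline k}\le2\,\mathbb V_tV_{t+1}^\star+4H\,\Gamma_{t,H/2}\big(V_{t+1}^{\underline k}-V_{t+1}^\star\big).$$
The second halves of the initial intervals are disjoint. So for each $c$, Lemma D.1 yields
$$\sum_{t}\sum_{J\text{ initial}}S_{J,t,c}\le2\mathsf V_K+4H\widetilde R.$$
There are $\lesssim HL$ pairs $(J,t)$ with $J$ initial and $J^+$ nonempty. Apply (5) and Cauchy–Schwarz to these pairs. Then sum over $c$, using $|\mathcal C|\lesssim L$ and $\sum_cc\le H$. ∎

### E.2 Heavy Intervals

**Lemma E.2.** The sum of $G_{J,t,c}$ over all triples with $J$ heavy is
$$\lesssim L^{7/2}d^{3/2}H\sqrt{\widetilde R}+L^5d^3H^2.$$

*Proof.* Fix $c$ and a length. Each episode lies in at most one interval of this length. By Lemma D.2(i), Lemma D.1 and (4),
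$$\sum_t\sum_{J\text{ inner}}S_{J,t,c}\le4c\sum_{J\text{ inner}}\sum_{k\in J^+}\sum_t\mathbb E_k\big[\Gamma_{t,c}D_{J,t+1}\big]\le4c\,\widetilde R.$$
By (9), at most $2dH^2/c$ pairs $(J,t)$ are heavy. By (5) and Cauchy–Schwarz, their errors sum to
$$\lesssim dL^{3/2}\sqrt{\frac{dH^2}{c}\cdot c\widetilde R}+\frac{dH^2}{c}\cdot d^2L^3c.$$
There are $\lesssim L^2$ choices of $c$ and of the length. ∎

### E.3 Light Intervals

**Lemma E.3.** The sum of $G_{J,t,c}$ over all triples with $J$ light is $\lesssim L^{9/2}d^2H\sqrt{\widetilde R}$.

*Proof.* Fix $c$.

*Blocks.* For each $t$, call the maximal light intervals *blocks*. They are disjoint, and every light interval lies in exactly one of them. The dyadic parent of a block is either initial or heavy. There are $\lesssim L$ blocks with an initial parent, and each heavy interval has two children. By (9), there are $\lesssim LdH/c$ blocks at each timestep.

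*Shares within a block.* Now also fix a length. For a block $E$ at timestep $t$, let
$$q_E=\mathbb P_t\big[\Delta_{E,t+1}\mathbf 1\{\Delta_{E,t+1}>c\}\big].$$
The intervals $J\subseteq E$ of the chosen length satisfy $\sum_JD_{J,t+1}\le\Delta_{E,t+1}$ pointwise. Also, $g_c(u)\le u\,\mathbf 1\{u>c\}$. Hence
$$\sum_{J\subseteq E}\mathbb P_t\,g_c(D_{J,t+1})\le q_E.$$
Lemma G.2 provides numbers $\rho_{J,t}\ge0$ with $\sum_{J\subseteq E}\rho_{J,t}\le d$ and $\mathbb P_t\,g_c(D_{J,t+1})\le\rho_{J,t}\,q_E$.

Since $E$ is light, Lemma D.2(ii) gives $q_E\le16\,\Gamma_{t,c}\Delta_{E,t+1}$ everywhere. Therefore
$$M_{J,t,c}\le16\,\rho_{J,t}\,\kappa_{J,t},\qquad\text{where }\kappa_{J,t}=\sum_{k\in J^+}\mathbb E_k\big[\Gamma_{t,c}\Delta_{E,t+1}\big]$$
and $E$ is the block containing $J$ at timestep $t$.

*Summation.* The sums below range over light pairs $(J,t)$ with $J$ of the chosen length. Counting blocks gives
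$$\sum_{J,t}\rho_{J,t}\lesssim H\cdot\frac{LdH}{c}\cdot d.$$
The block containing an episode $k$ may vary with $t$, but it is always one of the $\lesssim L$ inner intervals that contain $k$. The gaps are nonnegative, so we may sum over all of these intervals at all timesteps. By Lemma D.1 and (4),
$$\sum_{J,t}\kappa_{J,t}\le\sum_{k\ge1}\ \sum_{E\ni k,\ E\text{ inner}}\ \sum_t\mathbb E_k\big[\Gamma_{t,c}\Delta_{E,t+1}\big]\lesssim L\widetilde R.$$
By (6) and Cauchy–Schwarz,
$$\sum_{J,t}G_{J,t,c}\lesssim dL^{3/2}\Big(c\sum_{J,t}\rho_{J,t}\Big)^{1/2}\Big(\sum_{J,t}\kappa_{J,t}\Big)^{1/2}\lesssim L^{5/2}d^2H\sqrt{\widetilde R}.$$
There are $\lesssim L^2$ choices of $c$ and of the length. ∎

### E.4 Proof of Theorem 1 and Corollary 2

Lemmas C.1 and E.1–E.3 give
$$\overline R\lesssim L^3d\sqrt{H\mathsf V_K}+L^{9/2}d^2H\sqrt{\widetilde R}+L^5d^3H^2.\tag{10}$$

*Part (a).* Let $v^k=\mathbb E_{s\sim\mu}V_1^k(s)$ and $v^\star=\mathbb E_{s\sim\mu}V_1^\star(s)$. The sequence $v^k$ is nonincreasing and bounded below by $v^\star$. For $k\ge1$, put $j=\lceil k/2\rceil$, so that $j\le\underline k$. Then
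$$\Omega_k(\underline k)=\Omega_k(k)+v^{\underline k}-v^k\le\Omega_k(k)+v^j-v^\star\le\Omega_k(k)+\Omega_j(j).$$
Each $j$ arises from at most two values of $k$, so $\widetilde R\le3\overline R$. Substituting this in (10) and solving for $\overline R$ gives
$$\overline R\lesssim L^3d\sqrt{H\mathsf V_K}+L^9d^4H^2.$$
Part (a) follows from $\mathrm{Regret}(K)\le2\overline R+HL$ and Corollary D.3. The uniform mixture of the policies has suboptimality at most $\overline R/K$, which proves Corollary 2.

*Part (b).* Use $\widetilde R\le HK$ and $\mathsf V_K\le2H^2K$ in (10). We also have $\overline R\le HK$. Hence
$$\overline R\lesssim L^{9/2}d^2\sqrt{H^3K}+\min\{HK,\ L^5d^3H^2\}.$$
The minimum is at most the geometric mean of its arguments, which is $L^{5/2}d^{3/2}\sqrt{H^3K}$. Together with $\mathrm{Regret}(K)\le2\overline R+HL$, this proves part (b). ∎

## F Computational Complexity

At each timestep of each episode, $O(L^2)$ estimators are active. Each is updated in $O(d^2)$ arithmetic operations by the Sherman–Morrison formula. Storing their parameters for all timesteps and episodes takes space $O(L^2d^2HK)$.

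From these parameters, one pass computes $Q_t^j(s,a)$ at a given state $s$ for all actions and all $j\le k$, in time $O(L^2d^2AK)$. This pass supplies both the greedy action at $s$ and all the labels that involve $s$. It is run once for each of the $HK$ visited states, for a total time of $O(L^2d^2AHK^2)$.

## G Technical Lemmas

**Lemma G.1 (Multiplicative concentration).** Let $Z_i\in[0,b]$ be adapted, with conditional means $m_i$. With probability at least $1-2e^{-L}$, for all $n$,
$$\sum_{i\le n}Z_i\le2\sum_{i\le n}m_i+bL,\qquad\sum_{i\le n}m_i\le2\sum_{i\le n}Z_i+2bL.$$

*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So both
$$\exp\Big(\sum_{i\le n}\frac{Z_i-2m_i}{b}\Big)\qquad\text{and}\qquad\exp\Big(\sum_{i\le n}\frac{m_i/2-Z_i}{b}\Big)$$
are supermartingales starting at $1$. Apply Ville's inequality to each. ∎

**Lemma G.2 (Shares in low rank).** Let $p_1,\dots,p_N$ be nonnegative functions on a set, all lying in a linear space of dimension at most $d$. Let $q$ be any function with $\sum_ip_i\le q$. Then there are numbers $\rho_i\ge0$ with $p_i\le\rho_iq$ everywhere and $\sum_i\rho_i\le d$.

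*Proof.* We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Where $q=0$, all the $p_i$ vanish, and the claim is trivial if they vanish everywhere.

Otherwise, let $\mathcal Z\subset\mathbb R^N$ be the closure of the set of vectors $(p_i(x)/q(x))_{i\le N}$ with $q(x)>0$. This set is compact. Its elements are nonnegative with coordinate sum at most $1$, and it spans a subspace of dimension $d'\le d$.

Choose $v_1,\dots,v_{d'}\in\mathcal Z$ to maximize the absolute determinant in this subspace. By Cramer's rule, every $v\in\mathcal Z$ equals $\sum_j\alpha_jv_j$ with $|\alpha_j|\le1$. So the $i$-th coordinate of $v$ is at most $\rho_i:=\sum_j(v_j)_i$. Finally, $\sum_i\rho_i\le d'\le d$. ∎
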